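\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=0.85in, right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\va}{{\bm{a}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\alg}{\texttt{Par-S$^2$ZPO}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Federated RLHF via One Threshold Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
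\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Wang, Zhang and Ying for \alg, a federated zeroth-order algorithm that learns from human preferences. The original proof analyzes an ideal comparison oracle and then bounds the error made by the actual majority vote. We bound the progress of the actual vote directly, with a single threshold on the directional derivative. The two probabilistic facts that remain are each proved in a few lines, and no concentration or moment inequality is quoted. The argument recovers the full theorem with explicit constants. It also gives a bound for every number $N\ge1$ of comparisons per vote, whereas the original bound can be finite only for $N\ge16$.
\end{abstract}

\section{Introduction}

In federated reinforcement learning from human feedback (RLHF), several agents improve a shared policy using local preference data. Wang, Zhang and Ying~\cite{WZY} introduced \alg\ for this task. Each agent perturbs its own block of parameters by random signs, takes a majority vote on whether the perturbation helped, and moves the block forward or backward accordingly. Their main result, \cite[Theorem~1]{WZY}, bounds the expected gradient norm of a randomly chosen iterate.

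The proof in~\cite{WZY} writes each vote as the true sign of a value difference plus an error. The first part is analyzed on two events. The second is analyzed on three events, two of which are split again after an application of Hoeffding's inequality. Both parts scale with the gradient norm, so the proof needs both sides of Khintchine's inequality, and it closes because $1/\sqrt3>2/e^2$.

We show that this decomposition is unnecessary. Our proof rests on three ideas:
\begin{itemize}[leftmargin=*]
\item \textbf{One threshold:} Let $w$ be the derivative of the value along an agent's perturbation, and let $m\in[-1,1]$ be the mean of its vote. If $|w|$ exceeds a threshold $b$, the vote leans toward the sign of $w$ by some margin $\rho\in(0,1]$. Otherwise the vote loses at most $b$. In both cases,
\[
mw\ \ge\ \rho|w|-2b .
\]
\item \textbf{Counting for the vote:} The margin $\rho$ comes from bounding the probability of each unfavorable sequence of answers by one common number.
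\item \textbf{One product for the perturbation:} Only a lower bound on $\E|w|$ is now needed. It follows by testing $w$ against a product of constant modulus.
\end{itemize}

\subsection{Main Contributions}

\paragraph{A Simpler Proof.} The inequality above replaces the two main lemmas of the original analysis, \cite[Lemmas~2 and~3]{WZY}. The ideal oracle, the nested events, Hoeffding's inequality, the upper Khintchine bound and the fourth-moment computation all disappear. The complete proof consists of Section~\ref{sec:proof} and the short Appendices~\ref{app:vote} and~\ref{app:khintchine}.

\paragraph{A More General Bound.} Since no multiple of the gradient norm is ever subtracted, any positive margin suffices. Theorem~\ref{thm:main} therefore holds for every $N\ge1$, and the rate of~\cite{WZY} corresponds to one choice of the threshold. Tied votes and unequal blocks need no separate treatment.

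\subsection{Related Work}

The tools we use are classical. Our contribution is the shorter route through them.

\textbf{Zeroth-order RLHF:} The algorithm, the rate and the outer drift argument are due to~\cite{WZY}, and we know of no other proof of their theorem. Their work builds on the single-agent analysis of Zhang and Ying~\cite{ZY}, which introduced distinguishability and also separates an ideal sign from a voting error.

\textbf{Random search with comparisons:} Bergou, Gorbunov and Richt\'arik~\cite{BGR} derive convergence under exact comparisons from a lower bound on the mean absolute directional derivative. El Bakkali et al.~\cite{NCRS} study noisy accept-or-stay search with Gaussian directions. When the oracle has a uniform margin, they obtain descent proportional to that margin, as we do above our threshold. When the margin depends on the value gap, they too split the drift into an exact term and a ranking error.

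\textbf{Sign methods and classical inequalities:} Weighting a derivative by the probability of getting its sign right is the basic device in analyses of signSGD~\cite{BWAA,SR}. The count in Lemma~\ref{lem:vote} is the Bhattacharyya bound for a repetition code, familiar from error reduction for randomized algorithms~\cite{Sipser}. Lemma~\ref{lem:khintchine} is the lower Khintchine inequality, and we reproduce its known proof by a complex Riesz product, a device usually traced to Salem and Zygmund~\cite{SZ}.

\section{Preliminaries}

We recall the parts of the model of~\cite{WZY} that the theorem involves.

\subsection{Preference-based Reinforcement Learning}

\textbf{Episodic RL.} In a Markov decision process with horizon $H$, a policy $\pi$ generates a trajectory $\tau$ with return $r(\tau)\in[0,H]$. The value of the policy is $V(\pi)=\E_{\tau\sim\pi}[r(\tau)]$. Policies $\pi_\vtheta$ are indexed by $\vtheta\in\sR^d$.

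\textbf{Preference Feedback.} A batch $\gD$ consists of $D$ trajectories from one policy, and $\bar r(\gD)$ is their average return. A panelist prefers $\gD_1$ to $\gD_0$ with probability $\sigma(\bar r(\gD_1)-\bar r(\gD_0))$. Here $\sigma:\sR\to[0,1]$ is an unknown link function, meaning that it is nondecreasing and $\sigma(-x)=1-\sigma(x)$.\footnote{These properties are part of the link model \cite[Assumption~1]{ZY} that \cite{WZY} adopts. They are not restated there, but \cite[Appendix~B]{WZY} uses monotonicity explicitly, and uses symmetry when it passes from positive to negative value differences. Appendix~\ref{app:link} shows that the theorem is false if symmetry is simply omitted.}

A panel of $P$ independent panelists answers $o=1$ if more than half of them prefer $\gD_1$, and $o=0$ otherwise. Thus $\sP(o=1\mid\gD_0,\gD_1)=\sigma_P(\bar r(\gD_1)-\bar r(\gD_0))$, where $\sigma_P(x)=\sP(\mathrm{Bin}(P,\sigma(x))>P/2)$. Since $\sigma_P(-x)=\sP(\mathrm{Bin}(P,\sigma(x))<P/2)$,
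\begin{equation}\label{eq:link}
\sigma_P\text{ is nondecreasing}\qquad\text{and}\qquad\sigma_P(x)+\sigma_P(-x)\le1 .
\end{equation}
We use nothing else about the panel.

\subsection{Notations}

We write $f(\vtheta)=V(\pi_\vtheta)\in[0,H]$ and set $\sign[0]=0$. The deviation function is $\varsigma_P=\sigma_P-\frac12$, with inverse $\varsigma_P^{-1}(y)=\inf\{x\ge0:\varsigma_P(x)\ge y\}$, where $\inf\emptyset=\infty$. The coordinates are divided among $K$ agents by a partition $\gP_K=\{\gI_1,\dots,\gI_K\}$ of $\{1,\dots,d\}$. As in~\cite{WZY}, $\tilde\gO$ hides logarithmic factors and treats the smoothness parameter $L$ below as a constant.

\section{Algorithm}

\alg\ starts from $\vtheta_1\in\sR^d$ and uses a perturbation distance $\mu>0$ and learning rates $\alpha_1,\dots,\alpha_T>0$. Iteration $t$ has three steps.
\begin{enumerate}[leftmargin=*]
\item \textbf{Perturbation.} The server draws $\vv_t$ uniformly from $\{-1,1\}^d$, independently of the past. Let $\vv_{t,k}$ agree with $\vv_t$ on $\gI_k$ and vanish elsewhere.
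\item \textbf{Evaluation.} Agent $k$ makes $N$ independent panel queries. Each uses a fresh batch $\gD_0$ from $\pi_{\vtheta_t}$ and a fresh batch $\gD_1$ from $\pi_{\vtheta_t+\mu\vv_{t,k}}$. From the answers $o_1,\dots,o_N$, it forms the vote
$\hat O_{t,k}=\sign\big[\sum_{n=1}^N(2o_n-1)\big]$.
\item \textbf{Update.} The new parameter is $\vtheta_{t+1}=\vtheta_t+\alpha_t\sum_{k=1}^K\hat O_{t,k}\vv_{t,k}$.
\end{enumerate}

\section{Main Results}

\subsection{Definitions and Assumptions}

\begin{definition}[Block-sum norm]
For $\va\in\sR^d$, let $\|\va\|_{\gP_K}=\sum_{k=1}^K\big(\sum_{j\in\gI_k}a_j^2\big)^{1/2}$.
\end{definition}

\begin{assumption}\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}

Integrating the gradient along a segment gives, for all $\vtheta,\vu\in\sR^d$,
\begin{equation}\label{eq:smooth}
|f(\vtheta+\vu)-f(\vtheta)-\langle\nabla f(\vtheta),\vu\rangle|\le\tfrac L2\|\vu\|_2^2 .
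\end{equation}

\begin{definition}[Distinguishability]\label{def:dist}
Let $\epsilon_D^*\ge0$ be a constant such that, whenever $V(\pi_1)-V(\pi_2)>\epsilon_D^*$, independent batches $\gD_1\sim\pi_1$ and $\gD_2\sim\pi_2$ satisfy
\[
\E\big[\varsigma_P(\bar r(\gD_1)-\bar r(\gD_2))\big]\ge\frac12\,\varsigma_P\!\left(\frac{V(\pi_1)-V(\pi_2)}2\right).
\]
\end{definition}

Our results hold for every constant with this property, and so for the one in \cite[Definition~2]{WZY}.

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:smooth}, run \alg\ for $T$ iterations and independently draw $R$ with $\sP(R=t)=\alpha_t/\sum_{s=1}^T\alpha_s$. Take any $\delta\ge\epsilon_D^*$ with $\varsigma_P(\delta/2)>0$, and put $\rho=1-\exp\big(-\frac N2\varsigma_P(\delta/2)^2\big)$. Then
\begin{equation}\label{eq:general}
\E\|\nabla f(\vtheta_R)\|_{\gP_K}\le\frac{\sqrt e}{\rho}\left(\frac{H+\frac{Ld}2\sum_{t=1}^T\alpha_t^2}{\sum_{t=1}^T\alpha_t}+\mu Ld+\frac{2K\delta}{\mu}\right).
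\end{equation}
In particular, the learning rates $\alpha_t=\Theta\big(\sqrt{H/(dt)}\big)$ give
\begin{equation}\label{eq:rate}
\E\|\nabla_\vtheta V(\pi_{\vtheta_R})\|_{\gP_K}=\tilde\gO\left(\sqrt{\frac{Hd}T}+\mu d+\frac{\epsilon_D^*K}\mu+\frac K\mu\,\varsigma_P^{-1}\!\left(\sqrt{\frac4N}\right)\right).
\end{equation}
\end{theorem}

Statement~\eqref{eq:rate} is \cite[Theorem~1]{WZY}. Because $\varsigma_P\le\frac12$, its last term is infinite for $N<16$. Bound~\eqref{eq:general} remains finite down to $N=1$, at the price of a factor $1/\rho$ that may be large. Balancing the two terms that involve $\mu$ gives the following form.

\begin{corollary}
If $\alpha_t=\Theta\big(\sqrt{H/(dt)}\big)$ and $\mu^2=\Theta(K\delta/d)$, then
\[
\E\|\nabla f(\vtheta_R)\|_{\gP_K}=\frac{\sqrt d}{\rho}\cdot\tilde\gO\left(\sqrt{\frac HT}+\sqrt{K\delta}\right).
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

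We need one fact about the vote and one about the perturbation. Both are proved in the appendix.

\begin{lemma}\label{lem:vote}
Fix a current policy $\pi$ and a perturbed policy $\pi'$, and let $\Delta=V(\pi')-V(\pi)$. If $|\Delta|>\delta$, then the vote $\hat O$ on this pair satisfies $\sign[\Delta]\,\E[\hat O]\ge\rho$.
\end{lemma}

\begin{lemma}\label{lem:khintchine}
If $\vv$ is uniform on $\{-1,1\}^d$ and $\va\in\sR^d$, then $\E|\langle\va,\vv\rangle|\ge\|\va\|_2/\sqrt e$.
\end{lemma}

\textbf{The threshold inequality.} Fix $t$ and $k$, and put
\[
w_{t,k}=\langle\nabla f(\vtheta_t),\vv_{t,k}\rangle,\qquad
m_{t,k}=\E[\hat O_{t,k}\mid\vtheta_t,\vv_t],\qquad
b_k=\frac\delta\mu+\frac{\mu L|\gI_k|}2 .
\]
We claim that
\begin{equation}\label{eq:key}
m_{t,k}\,w_{t,k}\ \ge\ \rho\,|w_{t,k}|-2b_k .
\end{equation}
If $|w_{t,k}|\le b_k$, the left side is at least $-b_k$ and the right side is at most $-b_k$. Suppose $|w_{t,k}|>b_k$. By~\eqref{eq:smooth}, the difference $\Delta=f(\vtheta_t+\mu\vv_{t,k})-f(\vtheta_t)$ lies within $\mu^2L|\gI_k|/2=\mu b_k-\delta$ of $\mu w_{t,k}$. So $\Delta$ has the sign of $w_{t,k}$ and $|\Delta|>\delta$, and Lemma~\ref{lem:vote} gives $m_{t,k}w_{t,k}\ge\rho|w_{t,k}|$. This proves~\eqref{eq:key}.

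\textbf{The drift.} Each coordinate moves by at most $\alpha_t$, so $\|\vtheta_{t+1}-\vtheta_t\|_2^2\le d\alpha_t^2$. Apply~\eqref{eq:smooth}, then~\eqref{eq:key}, and then Lemma~\ref{lem:khintchine} to each block of $\nabla f(\vtheta_t)$, conditionally on $\vtheta_t$:
\begin{align*}
\E f(\vtheta_{t+1})-\E f(\vtheta_t)+\frac{Ld}2\alpha_t^2
&\ge\alpha_t\sum_{k=1}^K\E[m_{t,k}w_{t,k}]\\
&\ge\alpha_t\left(\frac\rho{\sqrt e}\,\E\|\nabla f(\vtheta_t)\|_{\gP_K}-\mu Ld-\frac{2K\delta}\mu\right).
\end{align*}
Sum over $t$. The values of $f$ telescope to at most $H$, and dividing by $\frac{\rho}{\sqrt e}\sum_t\alpha_t$ gives~\eqref{eq:general}.

\textbf{The rate.} Let $\delta_N=\max\{\epsilon_D^*,\,2\varsigma_P^{-1}(\sqrt{4/N})\}$. If $\delta_N=\infty$, then~\eqref{eq:rate} is trivial. Otherwise every $\delta>\delta_N$ has $\varsigma_P(\delta/2)\ge\sqrt{4/N}$, hence $\rho\ge1-e^{-2}>\sqrt e/2$. Letting $\delta\downarrow\delta_N$ in~\eqref{eq:general} yields
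\[
\E\|\nabla f(\vtheta_R)\|_{\gP_K}\le\frac{2H+Ld\sum_t\alpha_t^2}{\sum_t\alpha_t}+2\mu Ld+\frac{4K\delta_N}\mu .
\]
For $\alpha_t=\Theta\big(\sqrt{H/(dt)}\big)$ we have $\sum_t\alpha_t=\Theta\big(\sqrt{HT/d}\big)$ and $d\sum_t\alpha_t^2=\gO(H(1+\log T))$, and~\eqref{eq:rate} follows. \qed

\section{Conclusion}

The convergence of \alg\ depends on one property of the vote: it is biased toward the better policy once the value gap exceeds a threshold. Inequality~\eqref{eq:key} converts this property directly into progress, without reference to an ideal oracle. The same proof gives~\eqref{eq:general} for any feedback with values in $[-1,1]$ that satisfies the conclusion of Lemma~\ref{lem:vote}.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

Let $p=1-q$ be the probability that one panel answer favors the better policy. Let $X$ be the average return of the better policy's batch minus that of the other batch. Then $p=\E[\sigma_P(X)]$ if $\Delta>0$, and $p=1-\E[\sigma_P(-X)]$ if $\Delta<0$. In both cases, \eqref{eq:link} and Definition~\ref{def:dist} give
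\[
2p-1\ \ge\ 2\,\E[\varsigma_P(X)]\ \ge\ \varsigma_P(|\Delta|/2)\ \ge\ \varsigma_P(\delta/2)\ >\ 0 .
\]
Record the answers as $\vx\in\{-1,1\}^N$, with $+1$ for the better policy. Then $\sign[\Delta]\hat O=M(\vx):=\sign[\sum_nx_n]$. A sequence with $M(\vx)\ne1$ has $\ell\le N/2$ entries equal to $+1$, so, as $p>q$, its probability is $p^\ell q^{N-\ell}\le(pq)^{N/2}$. Since $M$ is odd, $\sum_\vx(1-M(\vx))=2^N$. Therefore
\[
\E[1-M]\le2^N(pq)^{N/2}=\big(1-(2p-1)^2\big)^{N/2}\le e^{-N\varsigma_P(\delta/2)^2/2}=1-\rho ,
\]
which is the claim. \qed

\section{Proof of Lemma~\ref{lem:khintchine}}\label{app:khintchine}

By scaling, assume $\|\va\|_2=1$. Let $Z=\prod_{j=1}^d(1+\mathrm{i}a_jv_j)$, where $\mathrm{i}^2=-1$. Then $|Z|^2=\prod_j(1+a_j^2)\le e$, and independence gives $\E[v_jZ]=\mathrm{i}a_j$. Hence
\[
1=\sum_{j=1}^da_j^2=\big|\E[\langle\va,\vv\rangle Z]\big|\le\sqrt e\;\E|\langle\va,\vv\rangle| ,
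\]
which is the claim. \qed

\section{Why the Link Symmetry Is Part of the Model}\label{app:link}

This example is not used in the proof. It shows that~\eqref{eq:rate} can fail when $\sigma$ is strictly increasing on $[-H,H]$ and $\sigma(0)=\frac12$, but no symmetry is required.

Take $H=d=K=D=P=1$, one state, and two actions with returns $1$ and $0$. Let $\pi_\theta$ choose the first action with probability $f(\theta)=\frac12+\frac14\sin\theta$. Let $\varsigma_1(x)=x/2$ on $[0,1]$ and $\varsigma_1(x)=x/100$ on $[-1,0]$. For policies with values $p_1$ and $p_2$,
\[
\E\big[\varsigma_1(\bar r(\gD_1)-\bar r(\gD_2))\big]=\frac{p_1(1-p_2)}2-\frac{p_2(1-p_1)}{100}.
\]
This is at least $(p_1-p_2)/2$, so Definition~\ref{def:dist} holds for every $\epsilon_D^*\ge0$, and we take $\epsilon_D^*=\mu^2$. It is also at least $\frac1{32}-\frac1{100}>0$ for all $p_1,p_2\in[\frac14,\frac34]$, whichever policy is better.

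Fix $T$ and $\mu$, start at $\theta_1=\pi/4$, and let $N\to\infty$. With probability tending to one, every vote is $+1$, and then $\theta_t=\pi/4+S_t$ with $S_t=\sum_{s<t}\alpha_sv_s$. Since $S_t$ is symmetric,
\[
\E|f'(\pi/4+S_t)|\ge\tfrac14\E\cos^2(\pi/4+S_t)=\tfrac18\E[1-\sin2S_t]=\tfrac18 .
\]
So the left side of~\eqref{eq:rate} has limit at least $\frac18$. The right side tends to $\tilde\gO(T^{-1/2}+\mu)$, which can be made arbitrarily small.

\end{document}
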